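# An All-or-Nothing Law for Irreducible Gaussian Functional DAGs with Unknown Bases When Grid and Sample Sizes Are Proportional

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional directed acyclic graphs (DAGs) are learned from noisy curves whose basis functions are unknown. This paper determines what such curves reveal about a fixed Gaussian model of finite or infinite rank, when the noise is white, the bases are unrestricted, and the grid size is proportional to the sample size. Away from critical ratios, an explicit operator splits the latent covariance into two parts. A polynomial-time procedure that knows no parameter estimates the first part consistently in trace norm, up to rotations within nodes. No test can reliably detect the second. For irreducible models one of the parts is empty: either the data are contiguous to pure noise, or the whole covariance is learnable, including infinitely many components below the detection limit of functional principal component analysis. For finite rank and equal variances, we characterize and recover the learnable edges. For infinite rank and equal noise traces per function, we recover the causal order whenever the whole covariance is learnable.

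## 1 Introduction

A directed acyclic graph (DAG) records which variables of a system act directly on which others. In traffic, physiology and manufacturing, a variable is often a group of curves. Lan et al. (2024) introduced the MultiFun-DAG for such systems. The curves of a node share an unknown basis, their coefficients obey a Gaussian structural equation model with bilinear edges, and they are observed with noise on a grid.

A central argument of that paper is that the bases and the graph should be learned together. The usual alternative first runs functional principal component analysis (FPCA) at each node, and may discard what matters to the rest of the network. Lan et al. support this argument by simulation. Their theory fixes the grid, assumes finitely many basis functions, and starts near the truth. In that limit FPCA is consistent too.

The two approaches separate when the grid size is comparable to the sample size. A single noisy function then reveals only those principal components whose variance exceeds a positive threshold, and there are finitely many of these. One might expect that an infinite-dimensional DAG can therefore be learned only up to a fixed truncation bias. This expectation is wrong.

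We consider three questions: (1) which part of the model do the data determine? (2) can that part be computed without an informative starting point? (3) how much does node-wise dimension reduction lose? For a fixed Gaussian model with white noise and non-critical sampling ratios, the contributions are as follows.

- We identify the **visible part** of the latent covariance. With uniformly random bases, two models are mutually contiguous if their noise levels agree and their visible parts agree up to rotation. Otherwise they are asymptotically singular (Theorem 1).
- We estimate the visible part consistently in trace norm, in time $N^{3+o(1)}$ for $N$ samples, even when its rank is infinite. For finite rank the error is $N^{-1/2+o(1)}$ (Theorem 2). Equal-variance conditions turn this into recovery of causal structure (Theorem 3).
- For irreducible models, one number decides between learning everything and learning nothing. A single detectable component of a single function is enough for everything (Corollary 1). In contrast, node-wise methods miss all but finitely many components of a node with separable covariance (Corollary 2).

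## 2 Related Work

### 2.1 DAG structural learning methods

Equal error variances identify a Gaussian DAG (Peters and Bühlmann, 2014). Chen, Drton and Wang (2019) find its order by repeatedly choosing the smallest conditional variance. Li and Tan (2026) order functional nodes by conditional covariance operators. Our last step uses a rule of this kind. The difficulty here is to obtain its input.

### 2.2 Functional graphical models

Qiao, Guo and James (2019) and Gómez, Paynabar and Pacella (2020) work with node-wise FPCA scores. Zhou et al. (2023) and Roy, Wong and Ni (2023) learn bases and graph jointly, and use non-Gaussian errors for identification. These works do not give a sharp limit for learning with unknown high-dimensional bases.

### 2.3 Spiked models

For one data matrix, the spectral threshold is due to Baik, Ben Arous and Péché (2005) and Paul (2007). Onatski, Moreira and Hallin (2013) prove contiguity below it. Correlated views lower the threshold (Keup and Zdeborová, 2025; Li, 2025).

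Two recent papers are closest to ours. Yang, Sen and Lu (2026) find the weak-recovery threshold for several rank-one Wigner views with known parameters. With one function and one basis element per node, our threshold is the rectangular analogue of theirs. They also show that the informative eigenvalue stays at a fixed location, a phenomenon we exploit. Du, Hu and Lepsveridze (2026) treat two rank-one views. They search over candidate parameters, as we do, and consistently estimate the two signal strengths. Matrix-valued spectral methods also appear in multi-index models (Krzakala, Mergny and Piccolo, 2026).

This literature concerns signals of fixed rank, and mainly asks for a nonzero correlation with the signal. Here weak recovery is an intermediate step. Our results concern consistent estimation of an entire covariance operator, possibly of infinite rank, and an exact description of what cannot be estimated.

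## 3 Proposed Model

### 3.1 Multi-functional DAG with unknown bases

Let $\mathcal G$ be a DAG on $\{1,\dots,P\}$ with parent sets $\mathcal A_j$. Node $j$ carries $L_j$ functions. We index a function by $a=(j,l)$ and write $a\in j$. In formulas, $j$ is the node of $a$ and $i$ is the node of $b$.

The coefficient vector $x_a$ lies in a real separable Hilbert space $H_j$ of dimension $K_j\le\infty$. With $x_j=(x_a)_{a\in j}$, the model is

$$x_j=\sum_{i\in\mathcal A_j}(C^L_{ij}\otimes C^K_{ij})^Tx_i+\xi_j.\tag{1}$$

Here $C^L_{ij}$ is a nonzero matrix and $C^K_{ij}:H_j\to H_i$ is a nonzero bounded operator. The $\xi_j$ are independent centered Gaussian vectors with injective trace-class covariances $\Omega_j$. Hence $\Sigma=\mathrm{Cov}(x)$, with blocks $\Sigma_{ab}$, is injective and trace class. Only Proposition 1 and Theorem 3 use Eq. (1). The other results hold for every such $\Sigma$.

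Let $X_a$ have as columns the values of $x_a$ in $N$ independent samples. We observe

$$Y_a=B_jX_a+r_aW_a\in\mathbb R^{T_j\times N},\tag{2}$$

where $r_a>0$ and the $W_a$ have independent standard normal entries, independent of everything else.

The unknown map $B_j:H_j\to\mathbb R^{T_j}$ holds the basis of node $j$. A finite grid cannot carry infinitely many orthonormal functions, so we drop components of variance at most $1/N$. Precisely, put $\Lambda_j=\sum_{a\in j}\Sigma_{aa}$, let $\Pi_{j,N}$ be its spectral projection for $(1/N,\infty)$, and require $B_j^TB_j=\Pi_{j,N}$. This projection has rank $o(N)$ because $\Lambda_j$ is trace class. For finite $K_j$ and large $N$, the requirement is the normalization $B_j^TB_j=I$ of Lan et al.

**Condition 1.** The quantities $P,L_j,\Sigma,r_a$ are fixed, and $N/T_j\to\alpha_j\in(0,\infty)$.

Our positive results hold for every choice of bases. For lower bounds, $\mathbb P_N^\Sigma$ denotes the law of the data when the $B_j$ are independent and uniformly distributed. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both. No test then separates them with vanishing error.

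We write "whp" for "with probability tending to one". The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. An operator is *node-wise* if it has the form $\bigoplus_jI_{L_j}\otimes R_j$.

### 3.2 The visible part

On tuples $V=(V_1,\dots,V_P)$ of Hilbert–Schmidt operators on the spaces $H_j$, define

$$\Phi(V)_j=\sum_{i}\sqrt{\alpha_i\alpha_j}\sum_{a\in j,\;b\in i}\frac{\Sigma_{ab}V_i\Sigma_{ba}}{r_a^2r_b^2},\qquad \rho(\Sigma)=\|\Phi\|.\tag{3}$$

Products, inverses and inequalities of tuples are taken componentwise. An eigenvector $V$ of $\Phi$ is *positive* if $V\succeq0$.

**Definition 1.** The *visible subspace* $H_j^+$ is the closed span of the ranges of $V_j$, over all positive eigenvectors $V$ with eigenvalue greater than $1$. Its orthogonal complement is $H_j^-$.

**Condition 2.** $\Phi$ has no positive eigenvector with eigenvalue $1$.

When all $\alpha_j$ are multiplied by a common factor, Condition 2 excludes only a discrete set of factors.

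Call a family of closed subspaces $\mathcal U_j\subset H_j$ *invariant* if $\Sigma_{ab}\mathcal U_i\subset\mathcal U_j$ for all $a,b$. The complements are then invariant too, so the node-wise projection onto the family commutes with $\Sigma$. The model is *irreducible* if the only invariant families are $0$ and $H$.

**Lemma 1.** *Under Condition 2:*

1. *The family $H^+$ is invariant, so $\Sigma=\Sigma^+\oplus\Sigma^-$ and $\Lambda_j=\Lambda_j^+\oplus\Lambda_j^-$.*
2. *There are $\theta>1$ and a tuple $V\succeq0$ of injective Hilbert–Schmidt operators on $H^+$ with $\Phi(V)\succeq\theta^2V$.*
3. *$\rho(\Sigma^-)<1$.*

*Proof.* See Appx. A.1. ∎

We call $\Sigma^+$ the *visible part*. The *visible graph* $\mathcal G^+$ consists of the edges $i\to j$ with $C^K_{ij}H_j^+\ne0$.

**Proposition 1.** *If the skeleton of $\mathcal G$ is connected, the model is irreducible in each of these cases:*

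1. *$P\ge2$, each $\sum_{a\in j}\mathrm{Cov}(\xi_a)$ has simple eigenvalues, and no $C^K_{ij}$ has a zero entry in the corresponding eigenbases. Here $1\le K_j\le\infty$.*
2. *$P\ge3$, all $K_j$ equal the same finite $K$, and $(C^K_{ij})$ avoids a set of Lebesgue measure zero.*

*Proof.* See Appx. A.2. ∎

### 3.3 Joint spectral estimation

A *weight system* $A$ consists of integers $k_0\ge1$ and $k_1,\dots,k_P\ge0$, and matrices $A_a\in\mathbb R^{k_j\times k_0}$. For a tuple $M=(M_0,\dots,M_P)$ of symmetric $k_j\times k_j$ matrices, put

$$\eta_A(M)_0=\sum_aA_a^TM_jA_a,\qquad \eta_A(M)_j=\alpha_j\sum_{a\in j}A_aM_0A_a^T.$$

Consider vectors $w=(w_0,\dots,w_P)$ with $w_0\in\mathbb R^{N\times k_0}$ and $w_j\in\mathbb R^{T_j\times k_j}$, under the Euclidean norm. Define symmetric operators on them by $\underline Mw=(w_jM_j)_{j\ge0}$ and

$$(\mathbb X_A(Y)w)_0=\sum_a\frac{Y_a^Tw_jA_a}{\sqrt{T_j}},\qquad(\mathbb X_A(Y)w)_j=\sum_{a\in j}\frac{Y_aw_0A_a^T}{\sqrt{T_j}}.$$

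We use a matrix-weighted form of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014):

$$\mathbb K_A(Y)=\underline{I+\eta_A(I)}-\mathbb X_A(Y).$$

Fix an enumeration of the rational weight systems, and integers $s\to\infty$ with $s=N^{o(1)}$.

**Algorithm 1 (Latent covariance).**

1. Set aside three batches of $n=\lfloor N/s\rfloor$ samples. Let $\hat r_a^2$ be the mean squared entry of $Y_a$ on the remaining *main sample*.
2. Take those of the first $s$ weight systems that have $\max_jk_j\le s$. For each, form $\mathbb K_A((Y_a/\hat r_a)_a)$ on the main sample, using the actual sampling ratios for $\alpha_j$. Collect the eigenvectors whose eigenvalues are strictly below the $(s+1)$-th smallest.
3. Let $U_j$ be an orthonormal basis for the span of the columns of all collected $j$-th blocks. It has at most $s^3$ columns.
4. On batch $h$, form $S^{(h)}_{ab}=n^{-1}Y_aY_b^T-\hat r_a^2\mathbf 1_{a=b}I$ and $S_j^{(h)}=\sum_{a\in j}S^{(h)}_{aa}$.
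5. Let $J_j$ be the symmetric part of $U_j^TS_j^{(1)}S_j^{(3)}U_j$, and let $\hat K_j$ count its eigenvalues above $1/s$. The columns of $\Xi_j$ are the corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue.
6. Return the symmetric part $\hat\Sigma$ of the matrix with blocks $\Xi_j^TU_j^TS_j^{(1)}S^{(2)}_{ab}S_i^{(3)}U_i\Xi_i$.

The $U_j$ need only be correlated with the true bases. Steps 4–6 measure and remove the resulting distortion. Independent factors avoid the bias of powers of a sample covariance, as in Kong and Valiant (2017).

For a set of nodes $S$ not containing $j$, put

$$\hat v(j\mid S)=\operatorname{tr}\big[\hat\Sigma_{jj}-\hat\Sigma_{jS}(\hat\Sigma_{SS}+N^{-1/4}I)^{-1}\hat\Sigma_{Sj}\big].$$

**Algorithm 2 (Graph).** The inputs are weights $\nu_j$ and a threshold $\gamma$. Leave nodes with $\hat K_j=0$ isolated. Start from $S=\emptyset$ and repeat the following until all other nodes are in $S$.

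1. Choose a remaining node $j$ minimizing $\hat v(j\mid S)/\nu_j$.
2. Draw $i\to j$ for each $i\in S$ with $\hat v(j\mid S\setminus i)-\hat v(j\mid S)>\gamma$.
3. Append $j$ to $S$.

## 4 Theoretical Properties

Lan et al. show that, under their conditions, the population covariance determines the model up to rotations within nodes. Under Condition 1, the data determine only the visible part.

**Theorem 1 (Equivalence class).** *Let $(\Sigma,r)$ and $(\tilde\Sigma,\tilde r)$ satisfy Conditions 1 and 2 with the same $P,L_j,T_j$. Their ranks may differ and may be infinite. If $r=\tilde r$ and $\tilde\Sigma^+=R\Sigma^+R^T$ for a node-wise surjective isometry $R$, then $\mathbb P_N^\Sigma$ and $\mathbb P_N^{\tilde\Sigma}$ are mutually contiguous. Otherwise their total variation distance tends to $1$.*

*Proof.* See Appx. A.6. ∎

The next two lemmas describe the two sides of the split.

**Lemma 2.** *Under Conditions 1 and 2, $\mathbb P_N^\Sigma$ and $\mathbb P_N^{\Sigma^+}$ are mutually contiguous. Under $\mathbb P_N^\Sigma$, any data-dependent $U_j$ with at most $m=m_N$ orthonormal columns satisfies*
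$$\|(\Lambda_j^-)^{1/2}B_j^TU_j\|_F^2=O_P\big(\sqrt{m/N}\big).$$

*Proof.* See Appx. A.3. ∎

**Lemma 3.** *Assume Conditions 1 and 2, and take $V$ from Lemma 1. There is $c>0$ such that, for every $\kappa>0$, the matrices $U_j$ of Algorithm 1 satisfy whp*
$$\|U_j^TB_ju\|\ge c\langle u,V_ju\rangle-\kappa\quad\text{for all }j\text{ and all }u\in H_j^+\text{ with }\|u\|\le1.$$

*Proof.* See Appx. A.4. ∎

Since $V$ is injective, every visible direction leaves a trace in $U_j$, however small its variance. This leads to the main estimation result.

**Theorem 2 (Consistency).** *Assume Conditions 1 and 2, and let the bases be arbitrary. Whp there are isometries $R_j:\mathbb R^{\hat K_j}\to H_j^+$, forming a node-wise operator $R$, such that*
$$\|R\hat\Sigma R^T-\Sigma^+\|_1\to0\quad\text{in probability}.$$
*If every $H_j^+$ is finite-dimensional, then $\hat K_j=\dim H_j^+$ whp and the error is $O_P(N^{-1/2+o(1)})$. With eigendecompositions counted at cubic cost, Algorithm 1 takes $N^{3+o(1)}$ operations.*

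*Proof.* See Appx. A.5. ∎

Let $x^+$ be the projection of $x$ onto the visible subspaces, and put $v(j\mid S)=\mathbb E\|x_j^+-\mathbb E[x_j^+\mid x_S^+]\|^2$. The *strength* of an edge $i\to j$ is $v(j\mid \mathcal N_j\setminus i)-v(j\mid\mathcal N_j)$, where $\mathcal N_j$ consists of the nodes other than $j$ and its descendants.

**Theorem 3 (Causal structure).** *Assume Eq. (1) and Conditions 1 and 2.*

1. *Let all $K_j$ be finite and $\Omega_j=\omega^2I$. With $\nu_j=L_j\hat K_j$ and $\gamma=N^{-1/8}$, Algorithm 2 returns $\mathcal G^+$ whp.*
2. *Let $1\le K_j\le\infty$ and $H^+=H$, and let $\operatorname{tr}\Omega_j/L_j$ be the same for all $j$. With $\nu_j=L_j$, Algorithm 2 selects the nodes in a causal order whp. It returns $\mathcal G$ whp if $\gamma>0$ is fixed and smaller than every edge strength.*
3. *For arbitrary $\Omega_j$, setting each $C^K_{ij}$ to zero on $H_j^-$ gives a model with graph $\mathcal G^+$. Its law is mutually contiguous with $\mathbb P_N^\Sigma$. So if $\mathcal G^+\ne\mathcal G$, no method recovers the graph of both models whp.*

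*Proof.* See Appx. A.7. ∎

**Corollary 1 (All or nothing).** *Let the model be irreducible and satisfy Condition 1. If $\rho(\Sigma)<1$, then $\mathbb P_N^\Sigma$ is mutually contiguous with pure noise. If $\rho(\Sigma)>1$, Theorems 2 and 3 apply with $\Sigma^+=\Sigma$ and $\mathcal G^+=\mathcal G$. The second case holds whenever $\|\Sigma_{aa}\|>r_a^2/\sqrt{\alpha_j}$ for at least one function $a$.*

*Proof.* By Appx. A.1, $\rho(\Sigma)$ has a positive eigenvector, and the kernels of any positive eigenvector form an invariant family. Positive eigenvectors are therefore injective. No two are orthogonal, so all have eigenvalue $\rho(\Sigma)$. Thus Condition 2 holds, and $H^+$ is $0$ or $H$ in the respective cases.

For the last claim, take $V_j=\phi\phi^T$ for a top unit eigenvector $\phi$ of $\Sigma_{aa}$, and set the other components to zero. Then $\rho(\Sigma)\ge\langle V,\Phi V\rangle\ge\alpha_j\|\Sigma_{aa}\|^2/r_a^4$. ∎

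**Corollary 2 (Node-wise reduction).** *Suppose $\Sigma_{jj}=\Sigma^L\otimes\Sigma^K$, which is automatic if $L_j=1$. Suppose also that node $j$ alone satisfies Conditions 1 and 2. Let $\phi$ be an eigenvector of $\Sigma^K$ whose eigenvalue $\lambda$ satisfies*
$$\alpha_j\lambda^2\sum_{a,b\in j}\frac{(\Sigma^L_{ab})^2}{r_a^2r_b^2}<1.$$
*All but finitely many eigenvalues do. Under $\mathbb P_N^\Sigma$, any $U$ with $o(N)$ orthonormal columns computed from node $j$ alone satisfies $\|U^TB_j\phi\|\to0$ in probability.*

*Proof.* For the one-node model, $\Phi(V)$ is a multiple of $\Sigma^KV\Sigma^K$. Hence $\langle\phi,\Phi(V)\phi\rangle$ equals the displayed quantity times $\langle\phi,V\phi\rangle$. Every positive eigenvector with eigenvalue above $1$ therefore annihilates $\phi$. Apply Lemma 2. ∎

## 5 Case study

We work out two examples analytically. Both have $L_j=1$, $r_a=1$ and a common ratio $\alpha$.

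**A chain.** Take $K_j=1$, $x_1=\xi_1$ and $x_j=x_{j-1}+\xi_j$, with error variance $\omega^2$. Then $\Sigma_{ij}=\omega^2\min(i,j)$ and the model is irreducible. Testing $\Phi$ on a constant vector gives $\rho\ge\alpha\omega^4P^3/6$.

For $P=10$ and $\omega^2=0.1$, the whole graph is recovered whenever $\alpha>0.6$. Node-wise methods find no basis at any node when $\alpha<1$, and they miss the root's basis for all $\alpha<100$.

**Two infinite-dimensional nodes.** Take the graph $1\to2$ with $\alpha=1$ and $\Omega_1=\Omega_2=\operatorname{diag}(2k^{-2})_{k\ge1}$. Node 1 alone reveals only its first component.

If $C^K_{12}$ has no zero entry, the model is irreducible and $\rho\ge4$. The direction of the edge and every eigenvalue of $\Omega_1$ are then learned consistently, however small the entries are.

Suppose instead that the edge operator is diagonal, has norm at most $1/2$, and vanishes on the first coordinate. The coordinates $k\ge2$ then have $\rho\le\frac14(\frac{25}{16}+\frac14)<1$, so the edge cannot be reliably detected.

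## 6 Conclusion

For Gaussian functional DAGs under Conditions 1 and 2, the limit of learning is a property of the network. A component is learnable exactly when it belongs to the visible part, whatever its own variance. This gives a precise form to the argument of Lan et al. for joint estimation.

The results are asymptotic for a fixed model. We give no rate for infinite rank, and the enumeration of weights may require very large $N$. The lower bounds do not use smoothness of the bases, which could lower the threshold. Growing $P$, correlated measurement noise, and the performance of the EM algorithm in this regime are left open.

# Appendix

## A Proof of theoretical property

In A.1, A.3 and A.4 we divide $x_a$ and $Y_a$ by $r_a$, and so take $r_a=1$. This changes neither $\Phi$ nor the invariant families. The operators $\Lambda_j$ and $\Pi_{j,N}$ keep their original meaning. Both commute with the projection onto any invariant family.

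### A.1 Proof of Lemma 1

Let $F=\Sigma^{1/2}$ act on $H_0=\bigoplus_aH_j$. Its row blocks $F_a:H_0\to H_j$ are Hilbert–Schmidt and satisfy $F_aF_b^T=\Sigma_{ab}$. Put

$$\Gamma(V)=\sum_a\sqrt{\alpha_j}\,F_a^TV_jF_a.\tag{4}$$

The map $\Gamma$ is Hilbert–Schmidt and $\Phi=\Gamma^*\Gamma$. So $\Phi$ is positive semidefinite and trace class.

We need a Perron–Frobenius property, in the spirit of Evans and Høegh-Krohn (1978). With $|V|=(V^TV)^{1/2}$, the block operator $\begin{pmatrix}|V^T|&V\\V^T&|V|\end{pmatrix}$ is positive semidefinite. It remains so when $\Gamma$ is applied to each block. Hence

$$\|\Gamma (V)\|_F^2\le\|\Gamma(|V|)\|_F\,\|\Gamma(|V^T|)\|_F.$$

If $V$ attains $\|\Gamma\|$, then so does $|V|$. Thus $\rho(\Sigma)$ has a positive eigenvector.

Let $V$ be any positive eigenvector, and let $u\in\ker V_j$. Then $\langle u,\Phi(V)_ju\rangle=0$, which forces $V_i\Sigma_{ba}u=0$ for all $a\in j$ and all $b$. So the kernels of $V$ form an invariant family. The family $H^-$ is an intersection of such families, which proves (1).

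The positive eigenvectors with eigenvalue above $1$ span a finite-dimensional space. Choose a basis among them, let $V$ be its sum, and let $\theta^2$ be the least of the eigenvalues. Then $\ker V_j=H_j^-$ and $\Phi(V)\succeq\theta^2V$. This proves (2), which is vacuous if $H^+=0$.

Finally, a positive top eigenvector for $\Sigma^-$, extended by zero, is a positive eigenvector of $\Phi$ with range in $H^-$. Its eigenvalue cannot exceed $1$ by Definition 1, and cannot equal $1$ by Condition 2. This proves (3). ∎

### A.2 Proof of Proposition 1

Let $(\Pi_j)$ be the projections onto an invariant family. We first show that

$$\Pi_iC^K_{ij}=C^K_{ij}\Pi_j,\qquad (I\otimes\Pi_j)\Omega_j=\Omega_j(I\otimes\Pi_j).\tag{5}$$

The node-wise reflection $I-2\Pi$ preserves the law of $x$. Conjugating the coefficients in Eq. (1) by it therefore gives another bounded representation of $\mathbb E[x_j\mid x_{\mathcal A_j}]$. Such a representation is unique because $\Sigma$ is injective. Since $C^L_{ij}\ne0$, the first identity follows. The second follows by taking the covariance of the residual.

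In case 1, Eq. (5) makes each $\Pi_j$ diagonal in the stated eigenbasis. Since $C^K_{ij}$ has no zero entry, all diagonal entries of $\Pi_i$ and $\Pi_j$ agree along every edge. Connectedness finishes the proof.

In case 2, some node $j$ has two incident edges. By Eq. (5), $\Pi_j$ commutes with the Gram matrices on $H_j$ of both edge matrices. Outside a null set, the first Gram matrix has simple eigenvalues and the second has no zero entry in its eigenbasis. So $\Pi_j\in\{0,I\}$. Outside a null set all $C^K_{ij}$ are also invertible, and Eq. (5) carries this value to every node. ∎

### A.3 Proof of Lemma 2

In Steps 1–3 we assume $\rho=\rho(\Sigma)<1$, so that $\Sigma=\Sigma^-$. Let $\mathbb Q$ be the law of pure noise.

**Step 1: an exponential moment.** Restrict each $H_j$ to the range of $\Pi_{j,N}$. Let $F$ be the square root of the compressed covariance, and define $\Gamma_N$ by Eq. (4) with $N/T_j$ in place of $\alpha_j$. Up to factors tending to $1$, the operator $\Phi_N=\Gamma_N^*\Gamma_N$ is a compression of $\Phi$. Hence $\|\Phi_N\|\le\rho+o(1)$ and $\operatorname{tr}\Phi_N=O(1)$.

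The signal is $S=(B_jF_aZ)_a$, where $Z$ is standard Gaussian with $o(N)$ rows and $N$ columns. Choose $p>1$ with $p^3\rho<1$, and condition on $\|Z\|^2\le pN$. This event holds whp, so the joint law changes by $o(1)$ in total variation.

For an independent copy $S'$, put $\Theta_j=\sqrt{T_j}B_j^TB_j'$. Then

$$\langle S,S'\rangle=N^{-1/2}\operatorname{tr}\big(Z^T\Gamma_N(\Theta)Z'\big).$$

Removing the conditioning on $Z'$ costs a factor of at most $2$. Integrating over $Z'$ gives

$$\mathbb Ee^{p\langle S,S'\rangle}\le2\,\mathbb E\exp\big(\tfrac12p^3\langle\Theta,\Phi_N\Theta\rangle\big).$$

Realize $B_j'$ as the polar factor of a standard Gaussian $T_j\times k$ matrix $\mathsf G_j$, where $k=\operatorname{rank}\Pi_{j,N}=o(N)$. Rotational invariance gives $\mathbb E[\mathsf G_j\mid B_j']=\mu_jB_j'$, where $\mu_j$ is the expected mean singular value. It satisfies $\sqrt{T_j}-\sqrt k\le\mu_j\le\sqrt{T_j}$. Therefore

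$$\Theta_j=(1+o(1))\,\mathbb E[B_j^T\mathsf G_j\mid B,B'],\tag{6}$$

and the $B_j^T\mathsf G_j$ are independent standard Gaussian matrices.

By Jensen's inequality, the last expectation is at most $\prod_\ell(1-\lambda_\ell)^{-1/2}$ for numbers $0\le\lambda_\ell\le p^3\rho+o(1)$ with bounded sum. Thus

$$\mathbb Ee^{p\langle S,S'\rangle}=O(1).\tag{7}$$

**Step 2: contiguity.** Put $\ell_S(y)=e^{\langle y,S\rangle-\|S\|^2/2}$, so that the likelihood ratio is $\mathcal L=\mathbb E_S\ell_S$. By Eq. (7), both

$$\mathbb E_{\mathbb Q}\mathcal L^2=\mathbb Ee^{\langle S,S'\rangle}\quad\text{and}\quad\mathbb E_{\mathbb Q}\|\nabla\mathcal L\|^2=\mathbb E\big[\langle S,S'\rangle e^{\langle S,S'\rangle}\big]$$

are bounded. The first bound gives contiguity of $\mathbb P_N^\Sigma$ to $\mathbb Q$.

For the reverse direction we use a convexity argument from Talagrand (2003). By the Paley–Zygmund and Markov inequalities, for large $C$ the set $\mathcal B=\{\mathcal L\ge1/2,\ \|\nabla\mathcal L\|\le C\}$ has $\mathbb Q$-measure bounded away from zero. Since $\log\mathcal L$ is convex,

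$$\log\mathcal L(y)\ge-\log2-2C\operatorname{dist}(y,\mathcal B).$$

Gaussian concentration makes the distance tight under $\mathbb Q$. So $1/\mathcal L$ is tight, which gives the reverse contiguity.

**Step 3: overlap.** We adapt an argument of Banks et al. (2018). Let $U$ have at most $m$ columns and satisfy $\|U\|\le1$. It may depend on the data and on independent randomness. A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E\|\Lambda_j^{1/2}B_j^TU\|_F^2=\mathbb E_{\mathbb Q}\big\langle UU^T,\mathbb E_S[\ell_SB_j\Lambda_jB_j^T]\big\rangle\le\sqrt{\frac m{T_j}}\Big(\mathbb E\big[e^{\langle S,S'\rangle}\|\Lambda_j^{1/2}\Theta_j\Lambda_j^{1/2}\|_F^2\big]\Big)^{1/2}.$$

By Eq. (6), Jensen's inequality and $\operatorname{tr}\Lambda_j<\infty$, every fixed moment of the last norm is bounded. Hölder's inequality and Eq. (7) now give the bound $O(\sqrt{m/N})$.

**Step 4: general $\Sigma$.** Let $B_j^+$ be the restriction of $B_j$ to $H_j^+$. Split $Y_a$ into its component in the range of $B_j^+$ and its component in the orthogonal complement. Write the latter in an orthonormal basis chosen from $B_j^+$.

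The first components do not involve $\Sigma^-$. The second components follow the model $\Sigma^-$, with uniform bases and grid sizes $T_j-o(N)$. They are independent of $B^+$ and the first components jointly. Under $\mathbb P_N^{\Sigma^+}$ the same description holds, with pure noise as the second components.

Since $\rho(\Sigma^-)<1$, Steps 1–3 apply to the second components. Mutual contiguity survives adjoining common independent variables and applying a common map. For the overlap bound, apply Step 3 to the projection of $U_j$ onto the complement. ∎

### A.4 Proof of Lemma 3

We construct an approximate null vector of $\mathbb K_A$ whose overlap with the bases nearly dominates a multiple of $V$. Assume $H^+\ne0$, fix the bases, and write $N$ for the size of the main sample.

**Step 1: an operator inequality.** Let $F=(\Sigma^+)^{1/2}$ act on $H_0^+=\bigoplus_aH_j^+$. Define $\Gamma$ and $\eta_F$ from its row blocks. The tuple

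$$\bar V=(\theta^{-1}\Gamma(V),\sqrt{\alpha_1}V_1,\dots,\sqrt{\alpha_P}V_P)$$

is compact, injective and positive semidefinite. By Lemma 1 it satisfies $\eta_F(\bar V)\succeq\theta\bar V$. Rescale it so that $\bar V\preceq I$.

Choose $t\in(0,1)$ with $c_0=t(\theta-(1-t)^{-1})>0$, and put

$$M^{(\kappa)}=(1+\kappa)I-t\bar V,\qquad \mathcal D_F(M)=I+\eta_F(I)-M^{-1}-\eta_F(M).$$

For $0\le\kappa\le1$ we have $(M^{(0)})^{-1}\preceq I+\frac t{1-t}\bar V$ and $(M^{(0)})^{-1}-(M^{(\kappa)})^{-1}\succeq\frac\kappa2I$. Hence

$$\mathcal D_F(M^{(\kappa)})\succeq c_0\bar V+\kappa\big(\tfrac12I-\eta_F(I)\big).$$

There is $C_0>0$ with $\eta_F(I)\preceq\frac14I+C_0\bar V$. Otherwise there would be unit vectors $u_m$ with $\langle u_m,\eta_F(I)u_m\rangle>\frac14+m\langle u_m,\bar Vu_m\rangle$. Injectivity of $\bar V$ would force $u_m\to0$ weakly, contradicting compactness of $\eta_F(I)$. Thus

$$\mathcal D_F(M^{(\kappa)})\succeq\tfrac\kappa4I\qquad\text{for }0<\kappa\le\kappa_0:=\min(1,c_0/C_0).\tag{8}$$

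Put $\epsilon=\kappa_0/16$ and fix $\kappa\le\kappa_0$. The constants $C$ below depend on neither $\kappa$ nor $N$.

**Step 2: finite weights.** Choose finite-dimensional subspaces $E_j\subset H_j^+$ for $0\le j\le P$, spanned by eigenvectors of $\Lambda_j$ when $j\ge1$. Identify $E_j$ with $\mathbb R^{k_j}$, and extend operators on these subspaces by zero.

By Eq. (8) and norm continuity, for large enough $E_j$ there is a rational weight system $A$ with

$$\|A_a-F_a\|_F\le\kappa,\qquad\mathcal D_A(M^{(\kappa_0)})\succeq2\epsilon I,\qquad\mathcal D_A(M^{(\kappa)})\succeq0.$$

We also require that $\bar V$ be within $\kappa$ in norm of its compression to $E$. Algorithm 1 uses this fixed $A$ for all large $N$.

The two operator inequalities remain true on $E$ when $M^{(\kappa_0)}$ and $M^{(\kappa)}$ are replaced by their compressions. Indeed, $\eta_A$ depends only on the compression, and the inverse of a compression is at most the compression of the inverse.

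Lemma 5 in Appx. B now supplies a tuple $G$. The tuple $Q=I-G$ on $E$ satisfies

$$\eta_A(Q)G=Q,\qquad\|Q\|\le1,\qquad Q\succeq t\bar V-2\kappa I\ \text{ on }H^+.\tag{9}$$

**Step 3: an approximate null vector.** Write $X_a=F_aZ+X_a^-$. Here $Z$ is a standard Gaussian array with $N$ columns, and $X^-$ is independent of $Z$ and takes values in $H^-$. Up to $o_P(1)$ in norm, the matrix formed by the algorithm is $\mathbb K_0-\mathbb S$, where

$$\mathbb K_0=\mathbb K_A(W),\qquad\mathbb S=\mathbb X_A((B_jX_a)_a).$$

Since $\|X_a\|_F^2/N\to\operatorname{tr}\Sigma_{aa}$, we have $\|\mathbb S\|_F\le C$ whp.

For a fixed tuple of maps $M_j:E_j\to H_j^+$, define the vector

$$\zeta[M]=N^{-1/2}\big(Z^TM_0,\ \sqrt{T_1}B_1M_1,\ \dots,\ \sqrt{T_P}B_PM_P\big).$$

It satisfies $\|\zeta[M]\|\le C\|M\|_F+o_P(1)$. Put $h=\zeta[\eta_A(Q)]$ and $w=\mathbb K_0^{-1}h$. We have $\|\eta_A(Q)\|_F\le C\sum_a\|A_a\|_F^2\le C$, and $\mathbb K_0\succ\epsilon I$ whp. So $\|w\|\le C$ whp.

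By Eq. (9), $\underline Gh=\zeta[Q]$. Apply Lemma 5(3) to $\mathbb S$, and then to the map $w\mapsto B_j^Tw_j$, whose squared Hilbert–Schmidt norm is $o(N)$. Since $B_j^TB_j$ is the identity on $E_j$ for large $N$, we obtain

$$\mathbb Sw=\mathbb S\zeta[Q]+o_P(1),\qquad B_j^Tw_j=\alpha_j^{-1/2}Q_j+o_P(1).\tag{10}$$

The law of large numbers gives $X_aZ^TQ_0/N\to F_aQ_0$ in Hilbert–Schmidt norm. Also $X_a^TQ_j=Z^TF_a^TQ_j$. Substituting into the definition of $\mathbb X_A$ gives $\mathbb S\zeta[Q]=\zeta[Q']+o_P(1)$, where

$$Q'_0=\sum_aF_a^TQ_jA_a,\qquad Q_j'=\alpha_j\sum_{a\in j}F_aQ_0A_a^T.$$

Now $\|Q'-\eta_A(Q)\|_F\le C\kappa$. Therefore $\|(\mathbb K_0-\mathbb S)w\|=\|h-\mathbb Sw\|\le C\kappa$ whp.

**Step 4: the collected eigenvectors.** Whp at most $C/\epsilon^2$ eigenvalues of $\mathbb S$ exceed $\epsilon/4$. By Weyl's inequality and $s\to\infty$, every uncollected eigenvalue is then at least $\epsilon/2$.

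So the projection $w'$ of $w$ onto the collected eigenvectors satisfies $\|w-w'\|\le C\kappa$. The columns of $w_j'$ lie in the range of $U_j$.

Let $u\in H_j^+$ have $\|u\|\le1$, and let $u_E$ be its projection onto $E_j$. By Eq. (10), whp and uniformly in $u$,

$$\alpha_j^{-1/2}\langle u,Q_ju\rangle-C\kappa\le\langle B_ju,w_j'u_E\rangle\le C\|U_j^TB_ju\|.$$

Eq. (9) now gives the claim, because $\kappa$ was arbitrarily small. ∎

### A.5 Proof of Theorem 2

Rotating $\mathbb R^{T_j}$ rotates the range of $U_j$, and changes $\hat\Sigma$ at most by a node-wise orthogonal conjugation. So it suffices to treat uniform bases.

Write $e_N$ for any term of norm $O_P(s^CN^{-1/2})$ with $C$ constant. The matrices being estimated have size $O(s^3)$, so the choice of norm is immaterial.

**Step 1: moments.** Expanding $\|Y_a\|_F^2$ shows that $\hat r_a^2-r_a^2=O_P(1/N)$. Condition on the bases and the main sample, and first use $r_a$ in place of $\hat r_a$ in Step 4 of the algorithm.

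Then $\mathbb ES^{(h)}_{ab}=B_j\Sigma_{ab}B_i^T$. For fixed vectors $u,u'$, Gaussian fourth moments give

$$\operatorname{Var}(u^TS_{ab}^{(h)}u')\le C\|u\|^2\|u'\|^2/n,\qquad\text{and hence}\qquad\mathbb E\|S_{ab}^{(h)}u\|^2\le Cs\|u\|^2.$$

In a product of at most three independent factors, replace the factors by their means one at a time. Between unit vectors, each replacement has mean square at most $Cs^2/n$. Restoring $\hat r_a$ adds $O_P(1/N)$ times shorter products.

Put $O_j=\Lambda_jB_j^TU_j$. Since $\Pi_{j,N}$ commutes with $\Lambda_j$, we get

$$J_j=O_j^TO_j+e_N,\qquad U_j^TS_j^{(1)}S_{ab}^{(2)}S_i^{(3)}U_i=O_j^T\Sigma_{ab}O_i+e_N.$$

Split $O_j=O_j^++O_j^-$ according to its range. The cross terms vanish by invariance, and $\|O_j^-\|_F^2=e_N$ by Lemma 2. So both formulas hold with $O^+$ in place of $O$.

**Step 2: removing the distortion.** We have $\Xi_j^TJ_j\Xi_j=I$ and $\|\Xi_j\|^2\le s$. Hence $(O_j^+\Xi_j)^TO_j^+\Xi_j=I+e_N$. Whp the polar factor $R_j$ of $O_j^+\Xi_j$ is an isometry with the same range, and $R_j=O_j^+\Xi_j+e_N$. Therefore

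$$\hat\Sigma=R^T\Sigma^+R+e_N.\tag{11}$$

**Step 3: no visible direction is lost.** Let $u\in H_j^+$ be a unit vector orthogonal to the range of $R_j$, and put $y=(O_j^+)^Tu=U_j^TB_j\Lambda_ju$. Then $\Xi_j^Ty=0$, so $y^TJ_jy\le\|y\|^2/s$. It follows that

$$\|y\|^2=\langle u,O_j^+y\rangle\le\|O_j^+y\|\le(1/s+e_N)^{1/2}\|y\|.$$

So $\|y\|=o_P(1)$, uniformly in $u$. Lemma 3, applied to $\Lambda_ju/\|\Lambda_j\|$, gives

$$\|V_j^{1/2}\Lambda_j(I-R_jR_j^T)\|\to0\quad\text{in probability, on }H_j^+.\tag{12}$$

The operator $\Lambda_jV_j^{1/2}$ has dense range in $H_j^+$, because its adjoint is injective. Taking adjoints in Eq. (12) shows that $R_jR_j^Tu\to u$ in probability for each $u\in H_j^+$. Approximating $\Sigma^+$ by finite-rank operators gives

$$\|RR^T\Sigma^+RR^T-\Sigma^+\|_1\to0\quad\text{in probability}.$$

Together with Eq. (11), this proves consistency.

In finite dimension, $V_j^{1/2}\Lambda_j$ is invertible on $H_j^+$. Eq. (12) then forces $R_jR_j^T=I$ whp, and the error is $e_N$.

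The running time is dominated by at most $s$ eigendecompositions of size $O(sN)$. ∎

### A.6 Proof of Theorem 1

If the noise levels and visible parts agree as stated, then $\mathbb P_N^{\Sigma^+}=\mathbb P_N^{\tilde\Sigma^+}$. Lemma 2 gives mutual contiguity.

Conversely, suppose the total variation distance stays bounded away from $1$ along a subsequence. Along it, an event that holds whp under the first law eventually meets any event that holds whp under the second.

Consistency of $\hat r$ then gives $r=\tilde r$. Theorem 2 gives matrices $\Sigma_m$ and node-wise isometries $R_m,\tilde R_m$ with

$$R_m\Sigma_mR_m^T\to\Sigma^+,\qquad\tilde R_m\Sigma_m\tilde R_m^T\to\tilde\Sigma^+$$

in trace norm. So the two limits have equal trace, and the contractions $D_m=\tilde R_mR_m^T$ satisfy $D_m\Sigma^+D_m^T\to\tilde\Sigma^+$.

Let $R$ be a subsequential weak operator limit of $D_m$. It is a node-wise contraction. Compactness of $(\Sigma^+)^{1/2}$ gives $R\Sigma^+R^T=\tilde\Sigma^+$.

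Equality of traces gives $\operatorname{tr}[(I-R^TR)\Sigma^+]=0$. Since $\Sigma^+$ is injective, $R$ is an isometry. Since $\tilde\Sigma^+$ is injective, $R$ is surjective. ∎

### A.7 Proof of Theorem 3

By Eq. (5), $x^+$ obeys Eq. (1) on $H^+$, with graph $\mathcal G^+$ and the restricted noise covariances $\Omega_j^+$.

**Conditional variances.** Whp $\hat v(j\mid S)$ is the minimum over matrices $D$ of a ridge objective formed from $\hat\Sigma$. By Eq. (11), that objective equals

$$\mathbb E\|R^Tx_j^+-DR^Tx_S^+\|^2+N^{-1/4}\|D\|_F^2+e_N(1+\|D\|_F^2),$$

uniformly in $D$. The expectation is over a fresh copy of $x^+$.

Whp this is at least $\mathbb E\|R^T(x_j^+-\mathbb E[x_j^+\mid x_S^+])\|^2-|e_N|$, which tends to $v(j\mid S)$. For the upper bound, take $D=R^TD_0R$, where $D_0$ is a fixed finite-rank linear predictor with risk arbitrarily close to $v(j\mid S)$.

Thus $\hat v(j\mid S)\to v(j\mid S)$ in probability. In finite dimension $\Sigma^+$ is invertible, and the error is $O_P(N^{-1/4})$.

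**Parts 1 and 2.** Let $S$ be closed under taking parents in $\mathcal G^+$, and let $j\notin S$. The residuals $x_i^+-\mathbb E[x_i^+\mid x_S^+]$, $i\notin S$, obey the structural equations on the remaining nodes. Their joint covariance is therefore injective. Moreover, $\xi_j^+$ is independent of $x_S^+$ and the parents of $j$ jointly.

Hence $v(j\mid S)\ge\operatorname{tr}\Omega_j^+$, with equality exactly when all parents of $j$ in $\mathcal G^+$ lie in $S$. In both parts, $\operatorname{tr}\Omega_j^+/\nu_j$ is whp the same for all selected nodes. There are finitely many pairs $(j,S)$, so induction shows that the selected order is causal whp.

Now let $S$ be the set of predecessors of $j$ in that order, and consider $v(j\mid S\setminus i)-v(j\mid S)$. For a non-parent $i$ it is zero. For a parent it is positive in part 1, because $\Sigma^+$ is invertible. In part 2 it is at least the edge strength. The stated thresholds therefore separate parents from non-parents whp.

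**Part 3.** The modified model has covariance $\Sigma^+\oplus\Omega^-$, where $\Omega^-$ is the block-diagonal noise covariance on $H^-$.

For $V\succeq0$ on $H^-$, put $D_j=\bigoplus_{a\in j}\sqrt{\alpha_j}\,r_a^{-2}V_j$. Then

$$\langle V,\Phi V\rangle=\sum_{i,j}\operatorname{tr}(D_j\Sigma^-_{ji}D_i\Sigma^-_{ij})\ge\sum_j\operatorname{tr}(D_j\Omega_j^-D_j\Omega_j^-),$$

because every term is nonnegative and $\Sigma_{jj}^-\succeq\Omega_j^-$. By A.1, $\rho$ is attained on positive tuples, so $\rho(\Omega^-)\le\rho(\Sigma^-)<1$.

Consider a positive eigenvector of the modified model with eigenvalue at least $1$. Its diagonal block on $H^-$ must vanish, so it is supported on $H^+$. The modified model thus satisfies Condition 2 and has visible part $\Sigma^+$. Theorem 1 completes the proof. ∎

## B Minor Lemma and Derivation

**Lemma 4 (Bandeira, Boedihardjo and van Handel, 2023; Lehner, 1999).** *Let $X=A_0+\sum_\nu g_\nu A_\nu$, where the $g_\nu$ are independent standard normals and the matrices are symmetric of size $d\ge2$. Put $\sigma^2=\|\sum_\nu A_\nu^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For each $M\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*

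$$\lambda_{\max}(X)\le\lambda_{\max}\Big(A_0+M^{-1}+\sum_\nu A_\nu MA_\nu\Big)+C\sqrt{v\sigma}(\log d)^{3/4}+Cvt,$$

*where $C$ is universal.*

This is Corollary 2.2 and Lemma 2.4 of the first reference, applied to $X+cI$ for large $c$.

**Lemma 5.** *Fix a weight system $A$, and write $\eta=\eta_A$, $D=I+\eta(I)$ and $\mathbb K_0=\mathbb K_A(W)$. Suppose that some tuple $M\succ0$ satisfies $M^{-1}+\eta(M)\preceq D-2\epsilon I$ with $\epsilon>0$. Then:*

1. *For some $c>0$ and all large $N$, $\mathbb K_0\succ\epsilon I$ with probability at least $1-e^{-cN}$.*
2. *There is $G\succ0$ with $G^{-1}+\eta(G)=D$, such that $G\preceq M'$ whenever $M'\succ0$ and $M'^{-1}+\eta(M')\preceq D$.*
3. *Let a vector $h$ and a linear map $\mathbb S$ be jointly independent of $W$, with $\|h\|,\|\mathbb S\|=O_P(1)$ and $\|\mathbb S\|_F=o_P(\sqrt N)$. Then $\mathbb S(\mathbb K_0^{-1}-\underline G)h=o_P(1)$.*

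*Proof.* **The spectral gap.** Expand $\mathbb X=\mathbb X_A(W)=\sum_\nu g_\nu\mathbb A_\nu$ in the entries of $W$, and put $\mathcal E(\mathbb M)=\sum_\nu\mathbb A_\nu\mathbb M\mathbb A_\nu$. For symmetric $\mathbb M$, let $\tau(\mathbb M)$ be the tuple of normalized partial traces of its diagonal blocks over $\mathbb R^N,\mathbb R^{T_1},\dots,\mathbb R^{T_P}$.

The identities $\mathbb E[W_aUW_a^T]=(\operatorname{tr}U)I$ and $\mathbb E[W_aUW_a]=U^T$, and their versions for $W_a^T$, give

$$\mathcal E(\mathbb M)=\underline{\eta(\tau(\mathbb M))}+o(1)\|\mathbb M\|.\tag{13}$$

Here the transposed terms contribute $O(\|\mathbb M\|/N)$, because the $k_j$ are fixed.

The map $W\mapsto\mathbb X$ is $O(N^{-1/2})$-Lipschitz in Hilbert–Schmidt norm. So $v=O(N^{-1/2})$ and $\sigma=O(1)$. Lemma 4, with $A_0=-\underline D$ and $t$ a small multiple of $\sqrt N$, proves (1).

**Concentration.** Let $f(z)=1/\max(z,\epsilon)$ and $\mathbb G=f(\mathbb K_0)$. On the event in (1), $\mathbb G=\mathbb K_0^{-1}$.

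Both $f$ and $f^2$ are bounded and Lipschitz, so the corresponding matrix functions are Lipschitz in Hilbert–Schmidt norm. For unit vectors $u,u'$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}\langle u,\mathbb Gu'\rangle+\operatorname{Var}\langle u,\mathbb G^2u'\rangle=O(1/N).\tag{14}$$

The law of $W$ is invariant under separate orthogonal maps of $\mathbb R^N$ and of each $\mathbb R^{T_j}$. Hence $\mathbb E\mathbb G=\underline{G_N}$ and $\mathbb E\mathbb G^2=\underline{G_N'}$ for bounded positive semidefinite tuples. Let $(G,G')$ be any limit point.

**The limit.** On the event in (1), $\partial\mathbb G/\partial g_\nu=\mathbb G\mathbb A_\nu\mathbb G$. Its complement has exponentially small probability, and the derivatives are bounded there. Gaussian integration by parts gives

$$\mathbb E[\mathbb X\mathbb G]=\mathbb E[\mathcal E(\mathbb G)\mathbb G]+o(1),\qquad\mathbb E[\mathbb X\mathbb G^2]=\mathbb E[\mathcal E(\mathbb G)\mathbb G^2+\mathcal E(\mathbb G^2)\mathbb G]+o(1).$$

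Insert these into $\mathbb E[\mathbb K_0\mathbb G]=I+o(1)$ and $\mathbb E[\mathbb K_0\mathbb G^2]=\mathbb E\mathbb G+o(1)$. By Eqs. (13) and (14),

$$(D-\eta(G))G=I,\qquad G'=G^2+G\eta(G')G.$$

In particular $G\succ0$. The map $\Psi(\Delta)=G\eta(\Delta)G$ preserves order, and the second identity gives $\sum_k\Psi^k(G^2)\preceq G'$. Hence $\Psi^k(\Delta)\to0$ for every symmetric $\Delta$.

Let $M'$ be as in (2), and put $\Delta=M'-G$. Since $M'^{-1}\succeq G^{-1}-G^{-1}\Delta G^{-1}$, we have

$$0\succeq M'^{-1}-G^{-1}+\eta(\Delta)\succeq-G^{-1}\Delta G^{-1}+\eta(\Delta).$$

Thus $\Delta\succeq\Psi(\Delta)\succeq\Psi^2(\Delta)\succeq\cdots$, and so $\Delta\succeq0$. This proves (2). Applying it to two limit points shows that they coincide, so $G_N\to G$.

Finally, conditionally on $\mathbb S$ and $h$, Eq. (14) gives

$$\mathbb E\|\mathbb S(\mathbb G-\mathbb E\mathbb G)h\|^2\le C\|\mathbb S\|_F^2\|h\|^2/N.$$

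Together with $G_N\to G$ and (1), this proves (3). ∎
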